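\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tv}[1]{\left\lVert#1\right\rVert_{\mathrm{TV}}}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{A short proof of the subgeometric convergence bounds for adaptive Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give elementary, self-contained proofs of the upper and lower bounds of Brown and Rosenthal for adaptive Markov chain Monte Carlo.
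Both come from Jensen's inequality and the iterates of a concave map $u\mapsto u+c\varphi(u)$.
For the upper bound, one induction replaces the coupled chain, the moments of its return times, and the measurable selection of couplings.
The resulting estimate holds at every time and removes a loss in the original rate.
\end{abstract}

\section{Introduction}

Let $\pi$ be a target distribution and let $(\P_\gamma)_{\gamma\in\Y}$ be Markov kernels indexed by a tuning parameter.
Adaptive Markov chain Monte Carlo (MCMC) selects the kernel for each step from the history of the simulation \cite{RR}.
Brown and Rosenthal \cite{BR} bounded the speed of such a simulation from both sides.
Their lower bounds \cite[Theorems 1, 4 and 6]{BR} apply to every adaptation plan.
Their upper bound \cite[Theorem 10]{BR} gives an explicit subgeometric rate in total variation when the adaptation diminishes at a prescribed speed.

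Most of the work lies in the upper bound.
Its proof couples the adaptive process to a process with a frozen parameter, using a measurable selection theorem.
Following \cite{DFM}, it then couples two copies of the frozen chain and counts their visits to a sublevel set.
The times between visits are controlled by a moment bound imported from \cite{DFMS}.

The main contribution here is a shorter proof of this theorem, under the same assumptions and with a stronger conclusion.
We write the drift and contraction conditions as a single inequality
\[
g\big(\E\, U(X,Y)\big)\le U(x,y),\qquad g(u)=u+c\varphi(u),
\]
where $(X,Y)$ is one coupled step from $x\ne y$ and $U$ is a cost function.
Compositions of increasing concave maps are concave, so Jensen's inequality lets us iterate this inequality.
The distance after $n$ steps is then at most $U(x,y)/g^n(1)$.
A stopped telescoping sum accounts for the adaptation.
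The only result needed beyond basic probability is the existence of a maximal coupling of two fixed measures.
We also prove the three lower bounds.
There the idea remains the tail comparison of Hairer \cite[Theorem 3.6, Corollary 3.7]{H09} used in \cite{BR}, and we only shorten the argument.

Several ingredients come from earlier work.
The cost $U$ is essentially the weighted distance of Hairer and Mattingly \cite{HM}.
Such distances were used under subgeometric drift by Eberle, Guillin and Zimmer \cite[Section 2.4]{EGZ} for diffusions, and by Ca\~nizo and Mischler \cite{CM} for stochastic semigroups.
The latter also avoid return times: they prove a one-step inequality close to ours \cite[Lemma 4.3]{CM} and obtain rates by interpolating between weighted norms.
The iterates $g^n$ are discrete counterparts of the functions $H^{-1}(H(\cdot)+n)$, with $H'=1/\varphi$, of Douc, Fort, Moulines and Soulier \cite[Proposition 2.1]{DFMS}; see also \cite{Hnotes}.
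The concavity and drift inequalities of those functions are proved by differentiation, whereas for iterates they are immediate.
Freezing the parameter is the approach of Roberts and Rosenthal \cite{RR}, and comparisons with the frozen kernel, by coupling or by telescoping, are standard \cite{AF,FMP}.
For a single kernel, rates of the form obtained here are known from return-time arguments \cite{AFV,DMS}.
What we have not seen elsewhere is the induction in Lemma~\ref{lem:kernel}.

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:final} discusses the scope of the argument.
The appendix verifies the elementary facts about concave functions that we use.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\X,d)$ is a Polish space and $\pi$ is a Borel probability measure on it.
We write $\mu f=\int f\,d\mu$.
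For probability measures $\mu,\nu$ on $\X$,
\[
\tv{\mu-\nu}=\sup_{0\le f\le1}(\mu f-\nu f)=\min\Prob(X\ne Y),
\qquad
\W_{d\wedge1}(\mu,\nu)=\inf\E[d(X,Y)\wedge1],
\]
where $f$ is Borel and $(X,Y)$ ranges over couplings of $\mu$ and $\nu$.
The minimum is attained \cite[Chapter I]{L}, and a minimizer is called a maximal coupling.

The parameter space $\Y$ is a measurable space, and $(\gamma,x)\mapsto\P_\gamma(x,\cdot)$ is jointly measurable.
The adaptive process $(\Gamma_t,X_t)_{t\ge0}$ starts from a fixed $(\gamma_0,x_0)$.
An adaptation plan $\Q$ specifies the law of $\Gamma_{t+1}$ given $(\Gamma_s,X_s)_{s\le t}$, after which $X_{t+1}$ is drawn from $\P_{\Gamma_{t+1}}(X_t,\cdot)$.
Thus, with $\F_t=\sigma(\Gamma_0,X_0,\ldots,\Gamma_t,X_t,\Gamma_{t+1})$,
\begin{equation}\label{eq:step}
\Prob(X_{t+1}\in\cdot\mid\F_t)=\P_{\Gamma_{t+1}}(X_t,\cdot).
\end{equation}
The law of $X_t$ is denoted by $\A_\Q^{(t)}$.

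For a concave $\psi:(0,\infty)\to(0,\infty)$ and $u\ge w\ge1$, put
\[
H_{w,\psi}(u)=\int_w^u\frac{dv}{\psi(v)}.
\]
Rates are stated in terms of $H_{w,\psi}^{-1}$, but the proofs use the map $g(u)=u+\psi(u)$ and its $n$-fold compositions $g^n$, where $g^0$ is the identity.
By Lemma~\ref{lem:concave}, $\psi$ is nondecreasing and subadditive, $\psi(u)/u$ is nonincreasing, each $g^n$ is increasing and concave, and
\begin{equation}\label{eq:compare}
H_{w,\psi}^{-1}\big(n/g(1)\big)\le g^n(w)\le H_{w,\psi}^{-1}(n).
\end{equation}

\section{Lower bounds for adaptive MCMC}\label{sec:lower}

The three parts below give Theorems 1, 4 and 6 of \cite{BR}, where the exponent $p$ is called $\alpha$.

\begin{theorem}\label{thm:lower}
Let $W:\X\to[1,\infty)$ be Borel, let $p>\kappa>0$, and let $\varphi:(0,\infty)\to(0,\infty)$ be concave.
Suppose $\P_\gamma W^p\le W^p+\varphi(W^p)$ for every $\gamma\in\Y$.
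Write $h=H^{-1}_{W(x_0)^p,\varphi}$ and $q=\kappa/(p-\kappa)$.
\begin{enumerate}
\item[(a)] Suppose $\pi(W\ge r)\ge Cr^{-\kappa}$ for all $r\ge1$, where $C\in(0,1]$. Then for every $\Q$ and $t$,
\[
\tv{\A_\Q^{(t)}-\pi}\ge Mh(t)^{-q},
\qquad M=C^{1+q}(\kappa/p)^q(1-\kappa/p).
\]
\item[(b)] If in addition $\log W$ is $L$-Lipschitz, then for every $\eta>0$ and every coupling $(X,Y)$ of $\A_\Q^{(t)}$ and $\pi$,
\[
\Prob(d(X,Y)>\eta)\ge e^{-pqL\eta}Mh(t)^{-q}.
\]
In particular, given $\e\in(0,1)$, the bound is at least $(1-\e)Mh(t)^{-q}$ for some $\eta\in(0,1)$ independent of $\Q$ and $t$.
\item[(c)] In place of the tail assumption, suppose $\pi W=\infty$ and $\kappa>1$, and let $\log W$ be $L$-Lipschitz.
Then there are $M_*>0$ and integers $t_n\uparrow\infty$ with
\[
\inf_\Q\W_{d\wedge1}\big(\A_\Q^{(t_n)},\pi\big)\ge M_*h(t_n)^{-q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g(u)=u+\varphi(u)$ and $w_t=g^t(W(x_0)^p)$, so that $w_t\le h(t)$ by \eqref{eq:compare}.
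By \eqref{eq:step} and Jensen's inequality, $\E W(X_{t+1})^p\le g(\E W(X_t)^p)$, and inductively $\E W(X_t)^p\le w_t$.
For any coupling $(X,Y)$ of $\A_\Q^{(t)}$ and $\pi$ and any $\lambda,r\ge1$, Markov's inequality gives
\begin{equation}\label{eq:tails}
\Prob\big(W(Y)>\lambda W(X)\big)
\ge\pi(W\ge r)-\Prob(\lambda W(X)\ge r)
\ge\pi(W\ge r)-\lambda^pw_tr^{-p}.
\end{equation}
Under the tail assumption, the choice $r^{p-\kappa}=p\lambda^pw_t/(\kappa C)$ makes the right side at least $M(\lambda^pw_t)^{-q}$.
The event on the left implies $X\ne Y$ when $\lambda=1$, and it implies $d(X,Y)>\eta$ when $\lambda=e^{L\eta}$.
This proves (a) and (b).

For (c), take $\lambda=e^L$, so that the left side of \eqref{eq:tails} is at most $\E[d(X,Y)\wedge1]$.
Since $\int_1^\infty\pi(W\ge r)\,dr=\infty$ and $\kappa>1$, there are $r_n\to\infty$ with $\pi(W\ge r_n)\ge r_n^{-\kappa}$.
As $w_t\uparrow\infty$, for large $n$ there is an integer $t_n$, independent of $\Q$, with
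\[
2\lambda^pw_{t_n}\le r_n^{p-\kappa}<2\lambda^pw_{t_n+1}\le2\lambda^pg(1)h(t_n).
\]
At $(t,r)=(t_n,r_n)$, the right side of \eqref{eq:tails} is therefore at least
$\frac12r_n^{-\kappa}\ge\frac12[2\lambda^pg(1)h(t_n)]^{-q}$.
Finally $t_n\to\infty$, and we pass to an increasing subsequence.
\end{proof}

\section{Upper bounds for adaptive MCMC}\label{sec:upper}

We recall the three conditions used in \cite{BR}. The first limits how quickly the kernel changes.

\begin{definition}
Let $G$ be a positive function on the nonnegative integers that decreases strictly to $0$.
\emph{Quantitative diminishing adaptation} means that for each $\e\in(0,1)$ there is an integer $s_\e\ge0$ for which
\[
B_\e=\left\{\tv{\P_{\Gamma_{s+1}}(x,\cdot)-\P_{\Gamma_s}(x,\cdot)}\le G(s)\text{ for all }x\in\X,\ s\ge s_\e\right\}
\]
is an event of probability at least $1-\e$.
\end{definition}

The other two concern only the Markov family.

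\begin{definition}
Let $V:\X\to[1,\infty)$ be Borel, let $K\ge0$, and let $\varphi:[0,\infty)\to[0,\infty)$ be concave and strictly increasing to infinity.
The \emph{simultaneous drift condition} is
\begin{equation}\label{eq:drift}
\P_\gamma V\le V-\varphi(V)+K\qquad\text{for all }\gamma\in\Y.
\end{equation}
\end{definition}

\begin{definition}
Let $\alpha,\delta\in(0,1)$ and $R=\inf\{v\ge0:\varphi(v)\ge2K/(1-\delta)\}$.
The \emph{simultaneous local contraction condition} is
\begin{equation}\label{eq:contract}
\tv{\P_\gamma(x,\cdot)-\P_\gamma(y,\cdot)}\le1-\alpha
\qquad\text{whenever }\gamma\in\Y\text{ and }V(x)+V(y)\le R.
\end{equation}
\end{definition}

The further assumption $\varphi(v)/v\to0$ made in \cite{BR} is not needed.
In the next theorem, \eqref{eq:BR} is the conclusion of \cite[Theorem 10]{BR} with its original constants.

\begin{theorem}\label{thm:upper}
Suppose that $\pi\P_\gamma=\pi$ for all $\gamma$, that $\pi V<\infty$, and that \eqref{eq:drift}, \eqref{eq:contract} and quantitative diminishing adaptation hold.
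Put $h=H^{-1}_{1,\delta\varphi}$ and $\theta=\alpha/(\alpha+2K)$.
For $\e\in(0,1)$ and an integer $t\ge1$, let
\[
T=s_\e+\min\{n:G(n)\le\e/t^2\},\qquad N=V(x_0)+\pi V+KT.
\]
Then
\begin{equation}\label{eq:new}
\tv{\A_\Q^{(T+t)}-\pi}\le\frac{N+2K/\alpha}{h(\theta t)}+2\e.
\end{equation}
Consequently, for all $t$ beyond a threshold depending only on $\alpha,\delta,K,\varphi$,
\begin{equation}\label{eq:BR}
\tv{\A_\Q^{(T+t)}-\pi}\le\frac{2+\rho N+\rho(R+2K\rho)}{h(t/m_t)}+2\e,
\end{equation}
where $\rho=\varphi(h(1))/\varphi(1)$ and $m_t=1-\log h(t)/\log(1-\alpha)$.
\end{theorem}

The bound \eqref{eq:new} divides time by a constant, while \eqref{eq:BR} divides it by $m_t\to\infty$.
Table~\ref{tab:rates} shows the effect.
The random-walk Metropolis example of \cite[Section 6]{BR} falls under the second row, and $\nu$ is the exponent in the lower bound proved there.

\begin{table}[ht]
\centering
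\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Order of $\varphi(v)$ & $h(t/m_t)$ & $h(\theta t)$\\
\hline
$v^\beta$, $0<\beta<1$ & $\Theta\big((t/\log t)^{1/(1-\beta)}\big)$ & $\Theta\big(t^{1/(1-\beta)}\big)$\\
\hline
$v/(\log v)^\beta$, $\beta>0$ & $\exp\big(\Theta(t^{\nu(1-\nu)})\big)$ & $\exp\big(\Theta(t^{\nu})\big)$\\
\hline
\end{tabular}
\caption{Growth of the denominators in \eqref{eq:BR} and \eqref{eq:new}, with $\nu=1/(1+\beta)$.}
\label{tab:rates}
\end{table}

We first treat a fixed kernel. For the rest of this section, set
\[
b=\frac{2K}{\alpha},\qquad c=\frac{\delta}{1+b/2},\qquad g(u)=u+c\varphi(u).
\]

\begin{lemma}\label{lem:kernel}
If a Markov kernel $\P$ satisfies \eqref{eq:drift} and \eqref{eq:contract}, then for all Borel $f:\X\to[0,1]$, all $x,y\in\X$ and all $n\ge0$,
\[
\P^nf(x)-\P^nf(y)\le\frac{V(x)+V(y)+b}{g^n(1)}.
\]
\end{lemma}

\begin{proof}
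Let $U(x,y)=V(x)+V(y)+b\mathbf 1_{\{x\ne y\}}$.
Fix $x\ne y$, put $v=V(x)+V(y)$, and let $(X,Y)$ be a maximal coupling of $\P(x,\cdot)$ and $\P(y,\cdot)$.
By \eqref{eq:drift} and the subadditivity of $\varphi$,
\[
\E\,U(X,Y)\le v-\varphi(v)+2K+b\,\Prob(X\ne Y)\le v+b-\delta\varphi(v).
\]
The second inequality uses \eqref{eq:contract} and $2K=\alpha b$ if $v\le R$, and uses $2K\le(1-\delta)\varphi(v)$ if $v>R$.
Since $v\ge2$, we also have
$c\varphi(\E\,U(X,Y))\le c\varphi(v+b)\le c(1+b/2)\varphi(v)=\delta\varphi(v)$.
Adding the two estimates gives
\begin{equation}\label{eq:key}
g\big(\E\,U(X,Y)\big)\le U(x,y).
\end{equation}

Write $D_n(x,y)=\P^nf(x)-\P^nf(y)$. We show by induction on $n$ that
\[
g^{n+k}(1)\,D_n(x,y)\le g^k(U(x,y))\qquad\text{for all }k\ge0\text{ and }x,y\in\X.
\]
This holds for $n=0$ because $D_0\le1\le U$, and it always holds for $x=y$ because $D_n(x,x)=0$.
For $x\ne y$, the coupling above satisfies $D_{n+1}(x,y)=\E D_n(X,Y)$.
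The induction hypothesis with $k+1$, Jensen's inequality and \eqref{eq:key} give, in that order,
\[
g^{n+1+k}(1)\,D_{n+1}(x,y)
\le\E\,g^{k+1}(U(X,Y))
\le g^{k+1}\big(\E\,U(X,Y)\big)
\le g^k(U(x,y)).
\]
The case $k=0$ proves the lemma.
\end{proof}

The coupling was used for one pair $(x,y)$ at a time, so it need not depend measurably on $x$, $y$ or $\P$.
We now pass to the adaptive process.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a Borel $f:\X\to[0,1]$ and set
\[
Z_k=(\P_{\Gamma_T}^{\,t-k}f)(X_{T+k})\in[0,1],\qquad 0\le k\le t,
\]
so that $Z_t=f(X_{T+t})$.
By \eqref{eq:step} and \eqref{eq:drift}, $\E V(X_T)\le V(x_0)+KT$.
Apply Lemma~\ref{lem:kernel} with $\P=\P_{\Gamma_T}$ and $x=X_T$, integrate $y$ against the invariant measure $\pi$, and take expectations.
This gives
\begin{equation}\label{eq:start}
\E Z_0-\pi f\le(N+b)/g^t(1).
\end{equation}

Next we compare $Z_t$ with $Z_0$.
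For $0\le k<t$, the parameter $\Gamma_T$ is $\F_{T+k}$-measurable, so by \eqref{eq:step} the conditional mean of $Z_{k+1}-Z_k$ given $\F_{T+k}$ is
\[
\Delta_k=\big[(\P_{\Gamma_{T+k+1}}-\P_{\Gamma_T})\P_{\Gamma_T}^{\,t-k-1}f\big](X_{T+k}).
\]
On $B_\e$ the triangle inequality gives $\Delta_k\le tG(T)\le\e/t$.
Let $\tau$ be the first $k<t$ with $\Delta_k>\e/t$, and let $\tau=t$ if there is none.
Then $\Prob(\tau<t)\le\e$ and $\{\tau>k\}\in\F_{T+k}$, so
\begin{equation}\label{eq:freeze}
\E Z_t\le\E Z_\tau+\e
=\E Z_0+\sum_{k=0}^{t-1}\E\big[\Delta_k\mathbf 1_{\{\tau>k\}}\big]+\e
\le\E Z_0+2\e.
\end{equation}
Combining \eqref{eq:start} and \eqref{eq:freeze} and taking the supremum over $f$, we obtain
\[
\tv{\A_\Q^{(T+t)}-\pi}\le(N+b)/g^t(1)+2\e.
\]

It remains to express this in terms of $h$.
Integrating \eqref{eq:drift} against $\pi$ shows that $\varphi(1)\le K$.
Hence $c/(\delta g(1))\ge\alpha/(\alpha+K+\alpha\delta K)\ge\theta$, and \eqref{eq:compare} gives
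\[
g^t(1)\ge H^{-1}_{1,c\varphi}\Big(\frac{t}{g(1)}\Big)=h\Big(\frac{ct}{\delta g(1)}\Big)\ge h(\theta t).
\]
This proves \eqref{eq:new}.
The function $h$ is convex and increases from $h(0)=1$ to infinity, so $m_t\to\infty$ and, once $\theta m_t\ge1$,
\[
\frac{h(t/m_t)}{h(\theta t)}\le\frac1{h(\theta t)}+\frac1{\theta m_t}\longrightarrow0.
\]
Since $N\ge2$, we have $N+b\le(1+b/2)N$.
Thus $(N+b)/h(\theta t)\le N/h(t/m_t)$ beyond a threshold depending only on $\alpha,\delta,K,\varphi$.
As $\rho\ge1$ and $R\ge0$, this implies \eqref{eq:BR}.
\end{proof}

\section{Final discussion}\label{sec:final}

The same kind of iteration governs both bounds.
In Theorem~\ref{thm:lower}, the iterates of $g$ limit how fast a moment can grow.
In Lemma~\ref{lem:kernel}, they determine how fast two starting points are forgotten.
For linear $\varphi$ the iterates grow exponentially, so the proof also covers geometric drift.

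Two limitations of \cite{BR} remain.
The numerator in \eqref{eq:new} contains $KT$, which comes from the crude estimate of $\E V(X_T)$, so the bound is informative only when $G$ decays quickly enough.
Also, the upper and lower bounds rest on separate drift inequalities, and how closely they match depends on the example.

\appendix
\section*{Supporting technical results}

\begin{lemma}\label{lem:concave}
Let $\psi:(0,\infty)\to(0,\infty)$ be concave, let $g(u)=u+\psi(u)$, and let $w\ge1$.
\begin{enumerate}
\item[(i)] The function $\psi$ is nondecreasing and subadditive, and $\psi(u)/u$ is nonincreasing.
Each $g^n$ is increasing and concave, and $g(u)\le g(1)u$ for $u\ge1$.
\item[(ii)] The function $H^{-1}_{w,\psi}$ is an increasing convex bijection from $[0,\infty)$ onto $[w,\infty)$, and \eqref{eq:compare} holds for every integer $n\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A concave function on $(0,\infty)$ that decreases somewhere is eventually negative, so $\psi$ is nondecreasing.
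For $0<a<u<v$, concavity and positivity give $\psi(u)\ge\frac{u-a}{v-a}\psi(v)$.
Letting $a\downarrow0$ shows that $\psi(u)/u$ is nonincreasing.
This yields $g(u)\le g(1)u$ for $u\ge1$, and also
$\psi(u)+\psi(v)\ge\big(\frac u{u+v}+\frac v{u+v}\big)\psi(u+v)=\psi(u+v)$.
The map $g$ is increasing and concave, and the class of such maps is closed under composition.

(ii) The integrand $1/\psi(v)$ is nonincreasing and is at least $1/(\psi(1)v)$ for $v\ge1$.
So $H_{w,\psi}$ is continuous, concave and strictly increasing from $0$ to infinity, which gives the first claim.
For $u\ge w$, the interval $[u,g(u)]$ has length $\psi(u)$, and by (i) the values of $\psi$ on it lie between $\psi(u)$ and $g(1)\psi(u)$. Hence
\[
1/g(1)\le H_{w,\psi}(g(u))-H_{w,\psi}(u)\le1.
\]
Summing over $u=w,g(w),\ldots,g^{n-1}(w)$ proves \eqref{eq:compare}.
\end{proof}

\end{document}
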